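# Asymptotic Optimality and Instantaneous Regret of Exp4 and Tsallis-INF for Combining Bandit Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two rules that choose at each time one of $N$ strategies for a stochastic $K$-armed bandit with rewards in $[0,1]$: anytime loss-based Exp4 and Tsallis-INF, both without forced exploration. If the mean rewards of the strategies converge almost surely along the run, either rule concentrates almost surely on the strategies with the best limit. The main result concerns gaps $\Delta_i$ that are constant in time. Tsallis-INF then has expected regret $O(\min\{\sqrt{N/t},\,kH/t\})$ at every single time $t$, where $H=\sum_{\Delta_i>0}1/\Delta_i$ and $k$ is the number of best strategies. For $k=1$ this establishes the anticipated $1/t$ last-iterate rate, with the optimal dependence on the gaps. With constant mean rewards, the corresponding bound for Exp4 is $O(\sqrt{K\ln N/t}\,\ln t)$, and an example with history-dependent strategies shows that the factor $\ln t$ cannot be removed.

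## 1. Introduction

This paper considers a player who holds several strategies for a stochastic multiarmed bandit and must follow one of them at each time. Two standard rules for this choice are Exp4 [2, 3] and Tsallis-INF [4, 5]. Their guarantees concern regret summed over time, and such a guarantee allows a rule to return to a bad strategy again and again. Chang and Choe [1] asked instead for *asymptotic optimality*: the selected strategy should converge to the best one. They studied an $\epsilon_t$-greedy combiner, without a rate, and posed the question for Exp4 and its variants as an open problem.

Specifically, there are $K$ arms, and arm $a$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_a$. There are $N\ge2$ strategies. At time $t$, strategy $i$ advises a distribution $\xi_{t,i}$ over the arms. The advice may depend on the past in any way, so the strategies may be learning. The player draws a strategy $S_t$ from a distribution $p_t$, plays an arm $I_t\sim\xi_{t,S_t}$, and observes the loss $\ell_t$, defined as one minus the reward. We write $E_t$ for expectation given the past and the current advice. The current mean loss of strategy $i$ is
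$$m_{t,i}=1-\sum_a\xi_{t,i}(a)\mu_a .$$
Given gaps $\Delta_i\ge0$ between the strategies and the best one, the *instantaneous regret* is $r_t=E\Delta_{S_t}$. The ordinary bandit problem is the case in which strategy $i$ always advises arm $i$.

We prove three things about the unmodified rules.

- Both are asymptotically optimal whenever $m_t$ converges almost surely. The limit may be random and may have ties (Theorem 1). This answers the question of [1] for the anytime loss-based form of Exp4.
- For constant gaps and a unique best strategy, Tsallis-INF satisfies
$$r_t\le C\min\Big\{\sqrt{\frac Nt},\ \frac1t\sum_{\Delta_i>0}\frac1{\Delta_i}\Big\}\qquad\text{for all }t\ge1,$$
where $C$ depends only on the learning-rate constant. Theorem 2 also treats ties and learning strategies.
- For constant mean losses, the instantaneous regret of Exp4 exceeds its average-regret bound by at most a factor of order $\ln t$ (Theorem 3). With history-dependent advice this loss can occur (Theorem 4).

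## 2. Related Work

Zimmert and Seldin [5] showed that Tsallis-INF has cumulative regret of optimal order both against an adversary and in stochastic bandits with a unique best arm. Ito [7] removed the uniqueness assumption. The closest work on its last iterate is that of Zhan, Han, and Zhang [6]. For a unique best arm, they proved an $O(t^{-1/2})$ bound on the expected Bregman divergence between that arm and $p_t$, as partial support for a $1/t$ rate of the instantaneous regret.

Theorem 2 proves the $1/t$ rate. In the ordinary bandit problem with a unique best arm, neither of its two terms can be improved in order. The first matches the minimax lower bound for simple regret [9]. The second, summed over time, matches the Lai–Robbins bound [8] for Bernoulli arms with means in $[1/4,3/4]$.

Liu et al. [12] obtained last-iterate guarantees through arm elimination. For games with bandit feedback, convergence of exponential weights with explicit exploration is studied in [16], and a separation between last and average iterates is proved in [18]. Corralling algorithms [10, 11] combine learning strategies but measure cumulative regret.

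Several of our tools are known. Lemma 1 is the usual inequality for follow-the-regularized-leader. Theorem 1 uses the Lyapunov method of stochastic approximation [15] and the Robbins–Siegmund theorem [17]. Theorem 3 adapts the suffix-averaging argument of Shamir and Zhang [13]. Theorem 4 is a bandit counterpart, by a different construction, of the lower bound of Harvey et al. [14] for stochastic gradient descent.

The main new step is in Theorem 2. The distribution proportional to $p_{t,i}^{3/2}$, which is never played, has *bounded* total regret, and this total controls the instantaneous regret of $p_t$.

## 3. Algorithms and Convergence

We use either of two loss estimates:
$$y_{t,i}=\frac{\xi_{t,i}(I_t)\,\ell_t}{\sum_jp_{t,j}\xi_{t,j}(I_t)}\quad\text{(arm weighting)},\qquad y_{t,i}=\frac{[S_t=i]\,\ell_t}{p_{t,i}}\quad\text{(strategy weighting)}. \tag{1}$$
Here $[\cdot]$ is the indicator. Put $\kappa=K$ for the first estimate and $\kappa=N$ for the second.

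**The Combining Algorithm**

(1) *Initialization*: set $L_0=0\in\mathbb R^N$. For the exponential rule let $\beta_t=\sqrt{\kappa t/\ln N}$. For the Tsallis rule let $\beta_t=b\sqrt t$, with any fixed $b>0$. Let $\eta_t=1/\beta_t$.

(2) *Loop*: for $t=1,2,\dots$

(2.1) for the exponential rule, take $p_{t,i}\propto\exp(-\eta_tL_{t-1,i})$; for the Tsallis rule, take $p_{t,i}=\beta_t^2/Z_{t,i}^2$, where $Z_{t,i}=L_{t-1,i}-x_t$ and $x_t<\min_iL_{t-1,i}$ makes the sum one;

(2.2) draw $S_t$ and $I_t$, observe $\ell_t$, and set $L_t=L_{t-1}+y_t$.

The exponential rule with arm weighting is Exp4 in the form of [3]. In the ordinary bandit problem, the Tsallis rule with $b=1$ is Tsallis-INF with importance weighting [5]. Both estimates satisfy
$$y_t\ge0,\qquad E_ty_t=m_t,\qquad\langle p_t,y_t\rangle\le1,\qquad E_t\sum_ip_{t,i}y_{t,i}^2\le\kappa. \tag{2}$$
In particular $y_{t,i}\le1/p_{t,i}$, so $E_ty_{t,i}^2\le1/p_{t,i}$.

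The distribution $p_t$ attains $F_t(L_{t-1})$, where $F_t(L)=\min_p\{\langle p,L\rangle+\beta_t\psi(p)\}$. For the exponential rule $\psi(p)=\ln N+\sum_ip_i\ln p_i$, and for the Tsallis rule $\psi(p)=2\sqrt N-2\sum_i\sqrt{p_i}$. For a distribution $u$, define
$$\Gamma_t(u)=\langle u,L_{t-1}\rangle+\beta_t\psi(u)-F_t(L_{t-1})\ge0 .$$
Note that $\Gamma_t(p_t)=0$.

**Lemma 1.** *If $u$ is determined before the draws at time $t$, then*
$$E_t\Gamma_{t+1}(u)\le\Gamma_t(u)+\langle u-p_t,m_t\rangle+\varepsilon_t, \tag{3}$$
*where $\varepsilon_t=\sqrt{\kappa\ln N/t}$ for the exponential rule and $\varepsilon_t=(b+1/b)\sqrt{N/t}$ for the Tsallis rule.*

*Proof.* We omit the index $t$ where it is clear. For the exponential rule,
$$F_t(L_t)-F_t(L_{t-1})=-\beta\ln\sum_ip_ie^{-\eta y_i}\ge\langle p,y\rangle-\frac\eta2\sum_ip_iy_i^2 .$$
For the Tsallis rule, subtracting $x_t$ from all losses and minimizing coordinatewise gives
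$$F_t(L_{t-1}+y)\ge x_t+2\beta\sqrt N-\sum_i\frac{\beta^2}{Z_i+y_i},$$
with equality at $y=0$. The increment of $F_t$ is therefore at least $\langle p,y\rangle-\sum_ip_iy_i^2/Z_i$.

The subtracted terms have conditional means at most $\eta\kappa/2$ and $\eta\sqrt N$, respectively. Finally, $F_{t+1}\ge F_t$, and the change of $\beta$ adds at most $(\beta_{t+1}-\beta_t)\max\psi$. These bounds give (3). $\square$

For the Tsallis rule we need a finer description of one step. In its analysis, $C$ denotes constants that depend only on $b$, and a prime refers to time $t+1$. Let
$$W=\sum_ip_i^{3/2}\in[N^{-1/2},1],\qquad w_i=p_i^{3/2}/W,\qquad\delta=x_{t+1}-x_t .$$
For a vector $v$, write $\bar v=\sum_iw_iv_i$.

**Lemma 2.** *For the Tsallis rule, $Z_{t,i}\le L_{t-1,i}+\beta_t\sqrt N$ for all $t$. There is a deterministic $t_0\le CN$ such that, for $t\ge t_0$,*
$$0\le\bar m-E_t\delta\le C\eta/W, \tag{4}$$
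$$\big|E_tp_i'-p_i+2\eta p_i^{3/2}(m_i-E_t\delta)\big|\le Cp_i/t, \tag{5}$$
$$\|p'-p\|_1\le C\eta\le1/4,\qquad E_t(p_i'-p_i)^2\le Cp_i^2/t. \tag{6}$$

*Proof.* Put $\theta=\beta/\beta'$ and $x=x_t-(\beta'-\beta)\sqrt N$. Then $(L_{t,i}-x)/\beta'\ge\theta p_i^{-1/2}+(1-\theta)\sqrt N$. Convexity of $s^{-2}$ gives
$$\sum_i\frac{\beta'^2}{(L_{t,i}-x)^2}\le\sum_i\Big(\theta p_i+\frac{1-\theta}N\Big)=1 .$$
Hence $\delta\ge-(\beta'-\beta)\sqrt N$. Since $x_1=-\beta_1\sqrt N$, the first assertion follows. Take $t_0$ large enough that $\delta\ge-1$ and $\eta\sqrt N\le1/2$ for $t\ge t_0$.

Let $\zeta_i=\eta\sqrt{p_i}\,(y_i-\delta)$. Then $Z_i'=Z_i(1+\zeta_i)$, and so
$$p_i'=(1+1/t)\,p_i(1+\zeta_i)^{-2},\qquad\sum_ip_i(1+\zeta_i)^{-2}=\frac t{t+1}. \tag{7}$$
Because $(1+\zeta)^{-2}\ge1-2\zeta$ for $\zeta>-1$, we obtain $0\le\sum_ip_i\zeta_i=\eta W(\bar y-\delta)$. Thus $\delta\le\bar y$.

By (2), $W\bar y\le\sqrt{p_{\max}}$, and hence $\bar y\le1/p_{\max}$. It follows that
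$$\zeta_i\ge-\eta/\sqrt{p_{\max}}\ge-\tfrac12,\qquad\sum_ip_i|\zeta_i|\le\eta W(2\bar y+1)\le3\eta,$$
$$E_t\zeta_i^2\le3\eta^2p_i\,(E_ty_i^2+E_t\bar y^2+1)\le9\eta^2 .$$
For $\zeta\ge-1/2$ we have $0\le(1+\zeta)^{-2}-1+2\zeta\le8\zeta^2$. Inserted in the first identity of (7), this gives (5). Inserted in the second, it gives $2\eta W\,E_t(\bar y-\delta)\le1/t+72\eta^2$, which proves (4). Lastly, (7) gives $|p_i'-p_i|\le p_i(6|\zeta_i|+4/t)$. This yields (6), after enlarging $t_0$ if necessary. $\square$

The first theorem establishes asymptotic optimality.

**Theorem 1.** *Consider either rule with either estimate. Suppose that $m_t$ converges almost surely to a possibly random vector $m_\infty$, and let $U=\arg\min_im_{\infty,i}$. Then $p_t(U)\to1$ almost surely, and $\Pr\{S_t\in U\}\to1$.*

*Proof.* In this proof, constants may depend on $N$ and $K$. We first show that
$$\|p'-p\|_1=O(t^{-1/2}),\qquad E_tp_i'-p_i=-\eta\,g(p_i)\Big(m_i-\frac{\sum_jg(p_j)m_j}{\sum_jg(p_j)}\Big)+O(1/t), \tag{8}$$
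where $g(s)=s$ for the exponential rule and $g(s)=2s^{3/2}$ for the Tsallis rule.

The second case follows from Lemma 2. In the first, let $d_i=p_i(1-e^{-\eta y_i})$ and $d=\sum_id_i\le\eta$. Then $E_td_i=\eta p_im_i+O(\eta^2)$. With the learning rate held fixed, the new weights are
$$\frac{p_i-d_i}{1-d}=p_i-d_i+p_id+O(\eta^2).$$
Raising them to the power $\eta'/\eta=1-O(1/t)$ and normalizing changes them by $O(1/t)$. This proves (8).

Divide time into blocks $[n_j,n_{j+1})$ with $n_j=\lfloor j^{3/2}\rfloor$. The sum $h_j$ of the learning rates in block $j$ has order $j^{-1/4}$. The martingale part of the change of $p$ in this block has $O(j^{1/2})$ increments of size $O(j^{-3/4})$. By Azuma's inequality and the Borel–Cantelli lemma, it is almost surely $O(j^{-1/3})=o(h_j)$. Within the block, $p$ moves by $O(h_j)$.

Hence, almost surely, $f_t=\langle p_t,m_\infty\rangle$ satisfies
$$f_{n_{j+1}}-f_{n_j}=-h_j\big(D(p_{n_j})+o(1)\big),\qquad D(p)=\min_z\sum_ig(p_i)(m_{\infty,i}-z)^2 .$$
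The continuous function $D$ vanishes only if $m_\infty$ is constant on the support of $p$. Let $J$ be a nondegenerate compact interval containing no $m_{\infty,i}$. For large $j$, the sequence $f_{n_j}$ decreases whenever it lies in $J$. Its steps tend to zero, so it crosses $J$ upward only finitely often. Since $J$ is arbitrary, $f_t$ converges to a limit $f_\infty$.

We identify the limit with the following form of the Robbins–Siegmund theorem [17]. If $G_t,a_t,b_t$ are nonnegative and adapted, and $E_tG_{t+1}\le G_t+a_t-b_t$, then $\sum b_t<\infty$ almost surely on $\{\sum a_t<\infty\}$.

Apply this to (3), with $u$ the point mass at $i$ and with $a_t,b_t$ the positive and negative parts of $m_{t,i}-\langle p_t,m_t\rangle+\varepsilon_t$. On $\{f_\infty>m_{\infty,i}\}$, $a_t$ is eventually zero and $b_t$ has a positive limit. This event is therefore null. Thus $f_\infty=\min_im_{\infty,i}$, which gives $p_t(U)\to1$.

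By bounded convergence, $E[m_{t,S_t}-\min_im_{t,i}]\to0$. Together with $m_t\to m_\infty$, this gives the last assertion. $\square$

We remark that the best strategy has to be defined through pathwise limits. Convergence of the unconditional arm probabilities, as assumed in [1], is not enough. Take two arms with rewards $0$ and $1$. Let one strategy choose an arm by a fair coin and keep it, and let another play the good arm with probability $0.6$. The second is better on average, but the present rules and the combiner of [1] settle on the first with probability $1/2$.

If each strategy learns only from its own plays, a combiner may also stop selecting a strategy before it has learned [10]. With strategy weighting this cannot happen. If $i$ were selected finitely often, $L_{t,i}$ would stay bounded, so $\liminf p_{t,i}\ge1/N$, contradicting the conditional Borel–Cantelli lemma. In that case $m_\infty$ consists of the limits that the strategies reach on their own clocks.

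We now state the main result.

**Theorem 2.** *Consider the Tsallis rule with either estimate. Let $U$ be a fixed set of $k$ strategies, with $1\le k<N$. Fix $\Delta_i=0$ for $i\in U$ and $\Delta_i\in(0,1]$ for $i\notin U$. Put $H=\sum_{i\notin U}1/\Delta_i$ and $\Delta_{\min}=\min_{i\notin U}\Delta_i$. The following hold with constants $C,c>0$ that depend only on $b$.*

*(a) Suppose that $m_{t,i}-m_{t,j}=\Delta_i-\Delta_j$ for all $t,i,j$. Then, for every $T\ge1$,*
$$r_T\le C\min\Big\{\sqrt{\frac NT},\ \frac{kH}T\Big\}. \tag{9}$$
*Moreover, $r_T\ge cH/T$ for every $T\ge N/\Delta_{\min}^2$.*

*(b) For arbitrary strategies, let $\pi_t$ be the probability that $m_{t,i}-m_{t,j}<\Delta_i$ for some $i\notin U$ and $j\in U$. Then, for every $T\ge1$,*
$$\Pr\{S_T\notin U\}\le\frac C{\Delta_{\min}T}\Big(kH+\sqrt k\sum_{t\le T}\sqrt t\,\pi_t\Big). \tag{10}$$

*Proof.* Since $N\le2k(N-k)\le2kH$, the upper bounds are trivial for $T\le t_0$. Assume $T>t_0$, and define
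$$B_T=\sum_{t_0\le t<T}E\bar\Delta_t,\qquad\bar\Delta_t=\sum_iw_{t,i}\Delta_i .$$
Steps 1 and 2 prove, in the general setting of (b), that
$$B_T\le C\Big(kH+\sqrt k\sum_{t\le T}\pi_t\Big). \tag{11}$$
Steps 3 and 4 turn this into bounds at a single time.

*Step 1: a potential for the mass of $U$.* By (4) and (5),
$$E_tp_i'\le(1+C/t)p_i-2\eta p_i^{3/2}(m_i-\bar m). \tag{12}$$
Let $Q=p(U)$, $P=1-Q$, and $W_U=\sum_{j\in U}p_j^{3/2}$. Let $\bar m_U=\sum_{j\in U}p_j^{3/2}m_j/W_U$, and let $\chi$ be the indicator of the event that defines $\pi_t$. Then
$$\gamma:=\bar m-\bar m_U=\sum_{i\notin U}w_i(m_i-\bar m_U)\ge\bar\Delta-2\chi .$$
Summing (12) over $i\notin U$ gives
$$E_tP'\le(1+C/t)P-2\eta W_U\gamma . \tag{13}$$
Define $G=\beta(Q^{-1/2}-1)\ge0$ and $\sigma=W_U/Q^{3/2}\in[k^{-1/2},1]$. Put $\widetilde W=W$ if $P\ge1/2$, and $\widetilde W=1$ otherwise. We claim that
$$E_tG'-G\le-\sigma\bar\Delta+\frac{C_1P}{\sqrt t\,\widetilde W}+4\chi, \tag{14}$$
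where $C_1$ depends only on $b$.

Suppose first that $P\ge1/2$. For positive $z_j$ and nonnegative $a_j$ with $\sum_{j\in U}a_j^{2/3}=1$, Hölder's inequality gives
$$\Big(\sum_{j\in U}z_j^{-2}\Big)^{-1/2}\le\sum_{j\in U}a_jz_j . \tag{15}$$
Take $a_j=(p_j/Q)^{3/2}$. At $z=Z$ both sides equal $\beta Q^{-1/2}$, and at $z=Z'$ the left side is $\beta'Q'^{-1/2}$. Therefore $G'-G\le\sum_{j\in U}a_j(y_j-\delta)$. By (4), the conditional mean of this is at most $\sigma(-\gamma+C\eta/W)$, which proves (14).

Suppose next that $P<1/2$. By (6) and Minkowski's inequality, $P'\le3/4$ and $E_t(P'-P)^2\le CP^2/t$. On $[0,3/4]$, the function $f(s)=(1-s)^{-1/2}-1$ has bounded second derivative and satisfies $f(s)\le Cs$. Its derivative at $P$ is $Q^{-3/2}/2$. Taylor's formula and (13) give
$$E_tf(P')\le f(P)-\eta\sigma\bar\Delta+2\eta\chi+CP/t .$$
Multiply by $\beta'$, and use $\beta\le\beta'\le2\beta$ and $\beta'-\beta\le C/\sqrt t$. This proves (14) again.

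*Step 2: the positive drift is summable.* Let $\lambda=2C_1\sqrt k$, and define the deterministic numbers
$$h_t=\sup_p\ \frac1{\widetilde W}\Big(\frac{\lambda P}{\sqrt t}-\sum_ip_i^{3/2}\Delta_i\Big)_+ .$$
Since $\sigma\ge k^{-1/2}$ and $W\le\widetilde W$, (14) implies
$$2\sqrt k\,(E_tG'-G)\le-\bar\Delta+h_t+8\sqrt k\,\chi . \tag{16}$$
For $h>0$, put $A(h)=\sum_{i\notin U}(\Delta_i+h)^{-2}$. Hölder's inequality gives
$$\sum_{i\notin U}p_i^{3/2}(\Delta_i+h)\ge P^{3/2}A(h)^{-1/2}.$$
If $h_t>h$, some $p$ satisfies $\lambda P/\sqrt t>\sum_ip_i^{3/2}\Delta_i+h\widetilde W$. There are two cases.

- If $P\ge1/2$, the right side is at least $P^{3/2}A(h)^{-1/2}$, so $t<2\lambda^2A(h)$.
- If $P<1/2$, it is at least $P^{3/2}A(h)^{-1/2}+h/2\ge P\,(h/(2A(h)))^{1/3}$, so $t<2\lambda^2(A(h)/h)^{2/3}$.

Counting these $t$, and using subadditivity of $s^{2/3}$, we obtain
$$\sum_{t\ge1}h_t=\int_0^\infty\#\{t:h_t>h\}\,dh\le2\lambda^2\sum_{i\notin U}\int_0^\infty\Big(\frac1{(\Delta_i+h)^2}+\frac1{h^{2/3}(\Delta_i+h)^{4/3}}\Big)dh .$$
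The two integrals equal $1/\Delta_i$ and $3/\Delta_i$. Hence $\sum_th_t\le8\lambda^2H\le CkH$.

By Lemma 2, $EZ_{t_0,j}\le t_0+\beta_{t_0}\sqrt N\le CN$. Then (15) with $a_j=k^{-3/2}$ gives $\sqrt k\,EG_{t_0}\le CN$. Summing (16) proves (11).

*Step 3: proof of (a).* Here $m_i-\bar m=\Delta_i-\bar\Delta$. Multiply (12) by $(t+1)^2\Delta_i$ and sum over $i$. This gives
$$(t+1)^2E_t\langle p',\Delta\rangle-t^2\langle p,\Delta\rangle\le Ct\sum_ip_i\Delta_i-2t^2\eta\sum_ip_i^{3/2}(\Delta_i-\bar\Delta)^2 .$$
Fix $a\ge0$, and let $H_a=\sum_{\Delta_i>a}1/\Delta_i$. The indices with $\Delta_i\le\max\{a,2\bar\Delta\}$ contribute at most $Ct(a+2\bar\Delta)$ to the right side. Any other index has $(\Delta_i-\bar\Delta)^2\ge\Delta_i^2/4$. With $s=\Delta_i\sqrt{tp_i}$, it contributes at most
$$\frac1{\Delta_i}\Big(Cs^2-\frac{s^3}{2b}\Big),$$
and the bracket is bounded above for $s\ge0$. Thus
$$(t+1)^2r_{t+1}\le t^2r_t+C(ta+H_a+tE\bar\Delta_t).$$
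Summing from $t_0$ to $T-1$ and dividing by $T$ yields
$$Tr_T\le C(N+Ta+H_a+B_T). \tag{17}$$
Take $a=0$ and use (11) with $\pi_t=0$. This proves $r_T\le CkH/T$.

For $j\in U$, (4) gives $E_t(Z_j'-Z_j)=m_j-E_t\delta\le-\bar\Delta+C\sqrt{N/t}$. Summing, we get
$$B_T+EZ_{T,j}\le C\sqrt{NT}. \tag{18}$$
Take $a=\sqrt{N/T}$ in (17), so that $H_a\le\sqrt{NT}$. This completes (9).

For the lower bound, note that $EZ_{T,j}\le C\sqrt{NT}$ also holds for $T\le t_0$, by Lemma 2. If $T\ge N/\Delta_{\min}^2$ and $i\notin U$, then $EZ_{T,i}=EZ_{T,j}+(T-1)\Delta_i\le CT\Delta_i$. Jensen's inequality gives
$$Ep_{T,i}\ge\frac{\beta_T^2}{(EZ_{T,i})^2}\ge\frac c{T\Delta_i^2}.$$
Hence $r_T\ge cH/T$.

*Step 4: proof of (b).* By (13),
$$(t+1)^2E_tP'-t^2P\le CtP-2t^2\eta W_U\bar\Delta+Ct^{3/2}\chi .$$
If $w(U)\ge1/2$, then $2W_U\bar\Delta\ge\sum_ip_i^{3/2}\Delta_i$. With $s$ as in Step 3, each $i\notin U$ contributes at most $(Cs^2-s^3/b)/\Delta_i^2$ to the first two terms, so their sum is at most $CH/\Delta_{\min}$. If $w(U)<1/2$, then $\bar\Delta\ge\Delta_{\min}/2$, and those terms are at most $Ct\bar\Delta/\Delta_{\min}$.

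Summing and dividing by $T$ gives
$$T\Pr\{S_T\notin U\}\le C\Big(N+\frac{H+B_T}{\Delta_{\min}}+\sum_{t\le T}\sqrt t\,\pi_t\Big).$$
Now (11) proves (10). $\square$

Part (b) requires no rate of convergence for the strategies. A strategy outside $U$ is selected with probability $O(1/t)$ provided that the strategies of $U$ lead by a fixed margin, apart from events with $\sum\sqrt t\,\pi_t<\infty$.

The bounds of Theorem 2 grow polynomially with $N$. Exp4, for which $\kappa=K$, keeps its logarithmic dependence on $N$ at every time.

**Theorem 3.** *Consider the exponential rule with either estimate. Fix $m^\circ\in[0,1]^N$, and let $\Delta_i=m_i^\circ-\min_jm_j^\circ$ and $e_t=E\max_i|m_{t,i}-m_i^\circ|$. There is an absolute constant $C$ such that, for every $T\ge1$,*
$$r_T\le C\sqrt{\frac{\kappa\ln N}T}\,\ln(2T)+4\sum_{t\le T}\frac{e_t}{T-t+1}. \tag{19}$$

*Proof.* Put $a_t=\varepsilon_t+2e_t$. Sum (3) from time $1$ with $u$ the point mass at a best strategy, and then from time $s$ with $u=p_s$. This gives
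$$\sum_{t=1}^Tr_t\le\sqrt{\kappa\ln N}+\sum_{t=1}^Ta_t,\qquad\sum_{t=s}^T(r_t-r_s)\le\sum_{t=s}^Ta_t . \tag{20}$$
Let $A_n$ be the average of $r_{T-n+1},\dots,r_T$. The second inequality, with $s=T-n$, gives
$$A_n\le A_{n+1}+\frac1{n(n+1)}\sum_{t=T-n}^Ta_t .$$
Sum this over $n<T$, and bound $A_T$ by the first inequality of (20). The result is
$$r_T=A_1\le\frac{\sqrt{\kappa\ln N}}T+a_T+\sum_{t<T}\frac{a_t}{T-t}.$$
Since $\sum_{t\le T}t^{-1/2}/(T-t+1)\le C\ln(2T)/\sqrt T$, (19) follows. $\square$

## 4. An Example in Which Exp4 Loses the Logarithm

When $e_t=0$, (20) bounds the average of $r_1,\dots,r_T$ for Exp4 by $3\sqrt{K\ln N/T}$. The last term can exceed this bound by the full factor in (19).

**Theorem 4.** *There is $c>0$ with the following property. For every sufficiently large $T$, there are a four-armed bandit and $N\in[T^3,2T^3]$ strategies for which Exp4 has*
$$r_T\ge c\sqrt{\frac{\ln N}T}\,\ln T .$$
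*The advice depends on the common history of plays, and each strategy has constant mean loss.*

*Proof.* The idea is to make each of about $\ln T$ gap sizes contribute regret of order $\eta:=\eta_T$ at time $T$.

*Construction.* Arm $0$ has loss $0$, and arms $1,2,3$ have loss $1$. There are $T^3$ base strategies, which always advise $(\frac12,\frac12,0,0)$. For each power of two $\Delta\in[T^{-1/4},T^{-1/8}]$ there are $T$ strategies of gap $\Delta$. The number $J$ of such gaps has order $\ln T$. A strategy of gap $\Delta$ is in one of three states:

| State | Advice |
|---|---|
| waiting | $(\frac12-\Delta,\ \frac12,\ 0,\ \Delta)$ |
| active | $(\frac12-\Delta,\ 0,\ \frac12+\Delta,\ 0)$ |
| retired | $(\frac12-\Delta,\ \frac12+\Delta,\ 0,\ 0)$ |

Its mean loss is $\frac12+\Delta$ in every state. Initially all these strategies are waiting.

Let $v$ be the probability of such a strategy divided by the total probability of the base strategies. A waiting strategy has $v\le T^{-3}$, with equality until arm $3$ is played. Hence arm $3$ is played before time $T$ with probability at most $J/T$.

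Give each $\Delta$ a window of $\lceil1/(\eta\Delta)\rceil$ rounds. The windows are consecutive, in increasing order of $\Delta$, and end at time $T-1$. Their total length is $O(T^{1/4}/\eta)=o(T)$, so $\eta\le\eta_t\le(1+o(1))\eta$ within them.

Let $M=\eta/(500\Delta)$. In the window of $\Delta$, *attempts* are made one after another until one succeeds or the window ends. No attempt starts after arm $3$ has been played. An attempt activates a waiting strategy of gap $\Delta$ and has two stages.

- The first stage lasts until $v\ge\eta$. The attempt fails if arm $2$ is played during it.
- The second stage lasts until $v\le\eta/2$, which is a failure, or $v\ge M$, which is a success.

The strategy retires when its attempt fails, succeeds, or is cut off by the end of the window.

*Deterministic bounds.* Let $y_{\rm base}$ be the estimated loss of a base strategy. Within the windows, while $T^{-3}\le v\le1$,
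$$\ln v'-\ln v=z-g,\qquad z=\eta_{t+1}(y_{\rm base}-y_i),\qquad g=\Big(1-\frac{\eta_{t+1}}{\eta_t}\Big)\ln(T^3v)\in[0,4\eta^2]. \tag{21}$$
The active strategy has $p_i\le v\le M=o(1)$, so arm $1$ has probability at least $1/3$. Thus $y_{\rm base}\in[\frac12,\frac32]$ when arm $1$ is played, and $y_{\rm base}=0$ otherwise. In particular, $\ln v$ rises by at most $2\eta$ per active round.

A retired strategy has $y_i\ge y_{\rm base}$, and so $v'\le\max\{v,T^{-3}\}$. A failed attempt of length $n$ leaves
$$v\le\min\{\eta,T^{-3}e^{2\eta n}\}\le e^2T^{-3}+\eta^2n .$$
Each window has at most one other attempt, which leaves $v\le2M$. Summing these bounds shows that the total $v$ of all nonbase strategies is $o(1)$. Hence $v/2\le p_i\le v$ for each of them.

*The first stage.* A play of arm $1$ raises $\ln v$ by at least $\eta/3$. A play of arm $0$ or $3$ lowers it by at most $4\eta^2$. Arm $2$ has probability at most $v$. If we count the increment at a failure as zero, the drift of $\ln v$ is at least $\eta/10$. The expected length of the stage is therefore at most $30\ln T/\eta$.

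Consider $\exp(10v/\eta)$, set to zero at failure. Its expected growth factor is at least $1+10v/9-40\eta v-v\ge1$. It starts above $1$ and is at most $e^{20}$ up to the end of the stage. So the stage avoids failure with probability at least $e^{-20}$.

*The second stage.* Here $y_i=[I_t=2]/p_i$, and arm $2$ has probability $(\frac12+\Delta)p_i$. In (21) we therefore have
$$z\ge-5,\qquad E_tz=-\eta_{t+1}\Delta,\qquad E_tz^2\ge\eta^2/(2v).$$
Use $e^z\ge1+z+z^2/10$ for $z\ge-5$, together with $v\le M$ and $\eta=o(\Delta)$. For large $T$ this gives
$$E_tv'-v\ge\eta^2/40,\qquad E_t\ln v'-\ln v\ge-2\eta\Delta .$$
Conditionally on the start of the stage, let $\tau$ be its expected length and $\rho$ its probability of not failing. Optional stopping in the two inequalities yields
$$\tau\le\frac{40(\eta+2\rho M)}{\eta^2},\qquad(1-\rho)\ln2\le\rho\ln T+2\eta\Delta\tau .$$
The first bound gives $2\eta\Delta\tau\le80\Delta+\rho$. The second then gives $\rho\ge1/(2\ln T)$. Since $M/\eta\ge T^{1/8}/500$, it follows that $\tau\le120\rho M/\eta^2$.

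*Conclusion.* Conditionally on its start, an attempt avoids failure with some probability $\rho^*\ge e^{-20}/(2\ln T)$. By the two stage estimates, its expected length is at most $121\rho^*M/\eta^2$.

At most one attempt in a window avoids failure. The expected total length of the attempts in the window is therefore at most $121M/\eta^2\le1/(4\eta\Delta)$. By Markov's inequality they fill the window with probability at most $1/4$. A success thus occurs with probability at least $3/4-J/T\ge1/2$.

After a success, at most $3/(\eta\Delta)$ rounds remain. In each of them the retired strategy has $y_i-y_{\rm base}\le3\Delta$, so by (21) it loses at most $4\eta\Delta$ in $\ln v$. Consequently $p_{T,i}\ge e^{-12}M/2$. Summing over the gaps gives $r_T\ge e^{-12}J\eta/2000$, which proves the theorem. $\square$

## 5. Concluding Remarks

We showed that anytime loss-based Exp4 and Tsallis-INF select the best strategy in the limit whenever the mean losses of the strategies converge along the run. In an ordinary stochastic bandit with bounded rewards and a unique best arm, Tsallis-INF attains the optimal minimax and gap-dependent orders at every time, without averaging or elimination. The proofs of Theorems 1–3 use only (2), so they also apply to contextual bandits, with $m_t$ averaged over the current context.

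Three questions remain open. We do not know whether the factor $k$ in (9) can be removed. The example of Section 4 uses history-dependent advice, so Exp4 may avoid the factor $\ln t$ when the advice is i.i.d. Finally, when each strategy learns only from its own plays, the quantities $\pi_t$ and $e_t$ depend on how often it is selected and must be bounded separately for the strategies at hand.
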